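# Obedient Routing on Independent, Stable Parallel Paths Costs a Constant Factor and Half of the Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

A navigation platform learns road conditions from the users it routes, and the same users congest the roads. We ask how close it can come to the social optimum by recommendations alone. We study parallel paths with independent hidden conditions and the linear latency dynamics of Li and Duan, extended by an arbitrary hazard delay. Each user bears his own load as well as the load left by others. He does not know his arrival slot and weights slots by the planner's discount factor.

Against a planner who receives every user's report, no information mechanism has a bounded price of anarchy, even on two paths. Our main theorem shows that this impossibility disappears if the planner loses any fixed fraction of the reports. Every policy that receives each report with probability $p<1$ can be converted into an exactly obedient mechanism whose cost is at most $16J^2/(1-p)^2$ times as large. Here $J$ measures the mean-square amplification of load in jams. It is assumed finite, and it equals one when load is never amplified. The factor does not otherwise depend on the number of paths, the discount factor, the arrival rate, the report noise or the law of the conditions. On the hazard part of the cost, the best possible factor is exactly $1/(1-p)$. For time-invariant unknown paths without amplification, we obtain a constant price of anarchy against the planner who receives every report.

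## I. Introduction

Selfish drivers ignore the delay they cause to others, and the price of anarchy (PoA) measures the resulting loss [1]. Tolls can remove this loss, but a navigation platform usually has only its advice to work with. Moreover, it learns about a road only when one of its users drives there. It must therefore persuade users both to explore and to spread out.

Much is known about persuasion to explore when users do not delay one another [2], [3]. Li, Courcoubetis and Duan [4] consider one safe path and one hidden Markov path without congestion. They show that users follow the socially optimal recommendation when the history is hidden from them. Ramalingam, Bastani and Roth [5] use uncertainty about arrival times to obtain incentive guarantees for bandit algorithms.

Li and Duan [6], [7] add congestion. Each user leaves a load on his path, and a hidden Markov coefficient determines how quickly that load clears. They show that both full disclosure and full hiding can be arbitrarily inefficient. They propose selective information disclosure and state a PoA bound of two for it. The argument for this bound evaluates one family of two-path instances, and we do not rely on it.

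Our question is what information alone can guarantee on *every* instance. There is an obstruction that needs both learning and congestion. A lightly used side road attracts users until it is loaded, so the platform has to send traffic there. That traffic no longer observes the main road. If the main road is safe only under nearly continuous observation, it is lost altogether. We show that, on independent and stable parallel paths, this loss of observations is the only obstruction to a constant factor.

Three other works combine learning with interaction among users. Mansour, Slivkins, Syrgkanis and Wu [8] explore a repeated Bayesian game with a fixed unknown state and compare with a benchmark that is itself incentive compatible. Meigs, Parise, Ozdaglar and Acemoglu [9] study two roads and long-lived drivers who can be rewarded later. Li and Duan [10] divide simultaneous arrivals into differently informed groups. Our users travel once and arrive one at a time, and our benchmark has no incentive constraints.

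Our contributions are as follows. They concern the model of Sections II and III: independent parallel paths, linear load dynamics, and users who do not know their arrival slot.

- *An impossibility result for all information mechanisms.* In Section IV we compare with a planner who receives each report with probability $p$. Every mechanism can lose a factor arbitrarily close to $1/(1-p)$, even on two paths whose loads always decay. For $p=1$ the loss is unbounded.

- *A conversion of any policy into an obedient one.* In Section V we prove the upper bound $16J^2/(1-p)^2$ for every $p<1$ and every instance with finite jam factor $J$. The hidden conditions need not be Markov or stationary, and they may govern the congestion itself. On hazard delay, the bound matches the lower bound $1/(1-p)$.

- *Full-report benchmarks and computation.* In Section VI we obtain a PoA of at most $256$ for time-invariant unknown paths without amplification. For general conditions with finite $J$, we compare with a full-report planner who serves half as many users. Given a table of moments of the policy, we also compute the mechanism to any additive accuracy.

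The form of the main theorem is inspired by the bicriteria bound of Roughgarden and Tardos [1], whose planner carries extra traffic, and by black-box reductions in mechanism design [11]. The proof borrows two ideas. One is the Cauchy–Schwarz, or smoothness, estimate for linear congestion [12], [13]. The other is to read the multipliers of obedience constraints as a Markov chain on actions [14], [15], [16]. Our additional task is to run this chain without cutting off the reports on which the policy depends.

## II. System Model

There are $n\ge2$ parallel paths. In each slot $t=0,1,\dots$, a user arrives with probability $\lambda$, independently of everything else. For a discount factor $\rho\in(0,1)$ and a process $f$, write
$$\langle f\rangle=\mathbb E\sum_{t\ge0}\rho^t f(t).$$

### A. Dynamic Congestion Model

Path $i$ has a *correlation coefficient* $\alpha_i(t)\ge0$ and a *hazard delay* $b_i(t)\ge0$, with $\langle b_i\rangle<\infty$. Each user adds a load $\Delta>0$. A sequence $u(t)\in\{0,1\}$ of users on path $i$ creates the load
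$$X_i^u(0)=0,\qquad X_i^u(t+1)=\alpha_i(t)X_i^u(t)+\Delta u(t). \tag{1}$$
If $u_i$ indicates all the users of path $i$, its latency is
$$\ell_i(t)=b_i(t)+X_i^{u_i}(t)+\Delta. \tag{2}$$

The dynamics of [7] are the case in which $\alpha_i$ is constant or a two-state Markov chain, and $b_i(t)$ is what remains of the initial latency. The last term in (2) is the user's own load, which [7] omits. It is the same on all paths and changes no decision. To read our bounds in the accounting of [7], add $\Delta$ per user to both costs.

### B. Crowdsourcing Model for Learning

A user who takes path $i$ in slot $t$ then reports a signal $y_i(t)$. We call the process $(\alpha_i(t),b_i(t),y_i(t))_{t\ge0}$ the *conditions* of path $i$. As in [7], the conditions do not depend on routing, and their law is known. The conditions of different paths are independent. Within one path, any dependence across time and between reports and delays is allowed.

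### C. Stability

Jams, in which $\alpha_i(t)>1$, are allowed if their effect is bounded in mean square. Let $G_i(s,t)=\prod_{s<r<t}\alpha_i(r)$. We assume there are constants $\bar\alpha,J_0\ge1$ such that, almost surely for all $i$ and $s$, we have $\alpha_i(s)\le\bar\alpha$ and
$$1+\mathbb E\Big[\sum_{t>s}\rho^{t-s}\big(\alpha_i(t)^2-1\big)^+G_i(s,t)^2\ \Big|\ \text{conditions of path $i$ up to slot $s$}\Big]\le J_0. \tag{3}$$
The *jam factor* is $J=\bar\alpha J_0$. If all coefficients are at most one, then $J=1$, however slowly the load clears.

For the two-state chain of [7], with $\alpha_L<1\le\alpha_H$, put
$$\zeta=\rho\alpha_H^2\Big(q_{HH}+q_{HL}\frac{\rho\alpha_L^2q_{LH}}{1-\rho\alpha_L^2q_{LL}}\Big).$$
This is the expected product of $\rho\alpha^2$ from one visit to state $H$ until the next. If $\zeta<1$, summing over visits gives (3) with $J_0=1+(\alpha_H^2-1)/(1-\zeta)$.

## III. Problem Formulations for the Planner and the Platform

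### A. The Planner with Lossy Reports

A *$p$-policy* $\sigma$ assigns each arriving user to a path, possibly at random, using past arrivals, its own decisions and the reports it has received. After each assignment, the user's report reaches it independently with probability $p$. Let $w_i(t)$ indicate that $\sigma$ assigns a user to path $i$ in slot $t$. Define
$$Q_i(u)=\langle u\,(X_i^u+\Delta)\rangle .$$
The social cost of $\sigma$ is $B(\sigma)+Q(\sigma)$, where
$$B(\sigma)=\sum_i\langle w_ib_i\rangle,\qquad Q(\sigma)=\sum_iQ_i(w_i)$$
are its hazard cost and its congestion cost. Let $C_p^*$ be the infimum of the social cost over all $p$-policies. Thus $C_1^*$ is the usual social optimum.

### B. Obedient Mechanisms

A *mechanism* is a $1$-policy to which the platform commits, and whose assignments are only recommendations. A user knows the model and the mechanism but sees only his own recommendation. His prior weight on being in slot $t$ is proportional to $\rho^t$. This is the belief of a user who does not know his position in a system that stops after each slot with probability $1-\rho$.

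Let $u_i(t)$ indicate a recommendation of path $i$. The social cost, and the gain from taking $j$ when told to take $i$, are
$$C=\sum_i\langle u_i\ell_i\rangle,\qquad R_{ij}=\langle u_i(\ell_i-\ell_j)\rangle .$$
The mechanism is *obedient* if $R_{ij}\le0$ for all $i\ne j$. Let $C^{\rm ob}$ be the infimum of $C$ over obedient mechanisms.

Any disclosure scheme, together with the users' equilibrium responses, induces an obedient mechanism. Indeed, a user could always take $j$ whenever his response is $i$. Lower bounds on $C^{\rm ob}$ therefore apply to every scheme that uses information alone.

## IV. Comparing Information Mechanisms to the Social Optimum

We first show that congestion can crowd out observation.

**Theorem 1.** *Let $p\in(0,1]$, let $\Lambda>1$ satisfy $\Lambda(1-p)<1$, and let $\xi>0$. There is a two-path instance with $\lambda=1$ and $J=1$, and a $p$-policy $\sigma$, such that*
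$$(1-\rho)B(\sigma)\le1+\xi,\qquad(1-\rho)Q(\sigma)\le\xi,\qquad(1-\rho)C^{\rm ob}\ge\Lambda-\xi .$$
*Hence $\sup C^{\rm ob}/C_p^*\ge1/(1-p)$ for $p<1$, and $\sup C^{\rm ob}/C_1^*=\infty$.*

The proof is in Appendix A. In the instance, the safe path has latency about $\Lambda$ times its share of the traffic. The risky path has latency about one, provided nearly a fraction $p$ of the users observe it. Users accept the risky path only if the safe path carries a share of at least $1/\Lambda>1-p$. These requirements conflict, and almost everyone ends up on the safe path. The instance uses the general hazard delay, so it lies outside the narrower model of [7].

Next we show that losing reports does not compensate for dropping our other assumptions.

**Proposition 1.** *Fix $p\in(0,1]$. The ratio $C^{\rm ob}/C_p^*$ is unbounded in each of the following classes of instances:*

1. *those with no common bound on $J$;*
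2. *those with $J=1$ and correlated paths;*
3. *those with $J=1$ in which users know their slot, so that obedience must hold in each slot separately.*

The proof is in Appendix B.

## V. The Simulate-and-Redirect Mechanism

Fix $p\in(0,1)$ and any $p$-policy $\sigma$. The platform will run $\sigma$ internally. Since $\sigma$ needs only a fraction $p$ of the reports, the remaining users can be sent elsewhere to load tempting paths. If a path cannot retain even that fraction, the platform stops learning about it and gives $\sigma$ simulated reports instead.

**Definition 1 (Simulate-and-redirect (SR) mechanism).** A *configuration* consists of a set $S$ of *closed* paths and an $n\times n$ stochastic matrix $\chi$. The other paths are *open*. For each closed path, the platform privately simulates an independent copy of its conditions. When a user arrives, it proceeds as follows.

1. It asks $\sigma$ for a path $k$, called the user's *class*. It then marks the user as a *reporter* with probability $p$.
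2. If he is a reporter and $k$ is open, it recommends $k$. Otherwise it recommends path $j$ with probability $\chi_{kj}$. Closed paths may be recommended.
3. If he is a reporter, it gives $\sigma$ the real report when $k$ is open, and the simulated report when $k$ is closed. Otherwise $\sigma$ receives no report.

An *SR mechanism* secretly draws one configuration from a lottery at time zero and keeps it.

**Theorem 2.** *Consider any instance of Section II, any $p\in(0,1)$, any $p$-policy $\sigma$ and any $\kappa\in(0,\frac12]$. There is an obedient SR mechanism, using at most $n^2$ configurations, whose cost is at most*
$$\Gamma=\frac1{(1-\kappa)(1-\kappa/2)}\left(\frac{B(\sigma)}{1-p}+\frac{3J^2\,Q(\sigma)}{\kappa(1-p)^2}\right). \tag{4}$$
*In particular,*
$$C^{\rm ob}\le\frac{16J^2}{(1-p)^2}\,C_p^*,\qquad\text{and so}\qquad C^{\rm ob}\le64J^2\,C_{1/2}^* .$$

The proof is in Appendix E. Consider bounds of the form $C^{\rm ob}\le c_1B(\sigma)+c_2Q(\sigma)$, with constants depending only on $p$ and $J$. Taking $\kappa$ small in (4) gives such a bound for every $c_1>1/(1-p)$. By Theorem 1, none exists with $c_1<1/(1-p)$.

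Theorem 2 rests on two lemmas. Call a $\{0,1\}$-valued process a *stream* for path $i$ if its value in slot $t$ is determined by the conditions of path $i$ up to slot $t$ and by randomness independent of that path. The first lemma bounds how much one stream delays another, and how much delay survives random thinning.

**Lemma 1.** *Let $u$ and $w$ be streams for path $i$. Then $Q_i(u)$ and $Q_i(w)$ are finite, and for every $\delta>0$,*
$$\langle wX_i^u\rangle\le\delta\,Q_i(u)+\frac{5J^2}{4\delta}\,Q_i(w). \tag{5}$$
*Let $v$ keep each user of $w$ with probability $a$, by a fresh independent coin tossed after $w(t)$ is fixed. The stream $w$ may depend on earlier coins. Then for every $\eta>0$,*
$$(1-\eta)\,a\,Q_i(w)\le\langle wX_i^v\rangle+\Big(a+\frac{5(1-a)J^2}{8\eta}\Big)\Delta\langle w\rangle . \tag{6}$$

The proof is in Appendix C. The second lemma is the dual form of Theorem 2.

**Lemma 2.** *In the setting of Theorem 2, for all multipliers $\mu_{ij}\ge0$, $i\ne j$, there is an SR mechanism with*
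$$(1-\kappa)\,C+\sum_{i\ne j}\mu_{ij}R_{ij}\le(1-\kappa)\,\Gamma .$$

The proof is in Appendix D. To see the idea, let a recommendation start at the path chosen by $\sigma$, jump from $i$ to $j$ at rate $\mu_{ij}$, and stop at rate one. Then $C+\sum\mu_{ij}R_{ij}$ telescopes to the latency of the starting paths, however large the multipliers are. If $\sigma$ still received its reports, (5) would finish the proof.

The walk may, however, remove too many users from their starting path. We must then either hold the reporters there or close the path. Holding is harmless if the alternatives are expensive, and closing is harmless if they are cheap. Closing a path also changes how its conditions correlate with the traffic, so these decisions interact. We make them through an equilibrium of an auxiliary game whose players are the paths. A small change in the stopping rates cancels the delay that visiting traffic causes to the reporters.

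## VI. Extensions to Full-Report Benchmarks and Computation

### A. Full-Report Benchmarks

Theorem 2 gives
$$\frac{C^{\rm ob}}{C_1^*}\le64J^2\,\frac{C_{1/2}^*}{C_1^*}.$$
The ratio on the right involves no incentives. For bounded $J$, the best mechanism has a large PoA only if the planner itself would suffer greatly from losing half of its data.

This cannot happen in the classical Bayesian bandit setting. Call the paths *time-invariant without amplification* if each has a hidden type, drawn once, such that given the type, $\alpha_i$ is a constant in $[0,1]$, $b_i(t)$ is deterministic and nonincreasing, and the reports are i.i.d. This allows a constant unknown delay plus a decaying initial latency.

**Corollary 1.** *For independent paths that are time-invariant without amplification, $C^{\rm ob}\le256\,C_1^*$.*

For general conditions, we can exchange reports for arrivals. We write the arrival probability as an argument.

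**Corollary 2.** *For every instance of Section II, $C^{\rm ob}(\lambda)\le576J^4\,C_1^*(\lambda/2)$.*

Both corollaries are proved in Appendix F.

### B. Computing the Mechanism

The construction uses $\sigma$ only through a table of $O(n^3)$ expectations. These are $\langle w_k\rangle$, $\langle w_kb_j\rangle$ and $\langle w_kX_j^v\rangle$, where path $j$ is open or closed, and $v$ is the stream of reporters or of non-reporters of one class. Let $M$ bound both $\Gamma$ and the cost of sending all users to any one path.

**Proposition 2.** *In the setting of Theorem 2, suppose this table is given, and let $\xi>0$. A randomized algorithm finds, with probability at least $0.99$, an SR mechanism with $C\le\Gamma+\xi$ and $R_{ij}\le\xi$ for all $i\ne j$. It uses a number of arithmetic operations polynomial in $n$, $M/\xi$ and $1/(1-p)$.*

The proof is in Appendix G. The policy $\sigma$ need not be optimal, so the conversion does not require solving the planner's control problem.

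## VII. Conclusion

On independent, stable parallel paths with linear load dynamics, recommendations to users who do not know their arrival slot come within a factor $64J^2$ of any planner who receives half of the reports. In general, some handicap on the planner is necessary.

Two questions remain open. For $J=1$, the worst-case ratio $C^{\rm ob}/C_p^*$ lies between $1/(1-p)$ and $16/(1-p)^2$, and we have determined it only on the hazard part of the cost. We also do not know whether $C_{1/2}^*/C_1^*$ is bounded in terms of $J$ for the two-state Markov paths of [7]. If it is, Theorem 2 bounds the PoA for those paths against the full-report optimum.

## Appendix A: Proof of Theorem 1

**The instance.** Choose $p'\in(0,p)$ with $\Lambda(1-p')<1$. Choose $h\in(0,1)$ so small that $1-ph<(1-h)^{p'}$. Let $\eta>0$ be small enough that
$$c_1:=1-\Lambda(1-p')-\frac{\Lambda\eta}{2p'}>0 .$$
Put $\Delta=\Lambda\eta$ and $T=\lceil(1-\rho)^{-2}\rceil$. Below, $o(1)$ refers to $\rho\to1$ with the other parameters fixed.

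Path 0 has $\alpha_0=1-\eta$ and $b_0=0$, so its load never exceeds $\Lambda$. Path 1 has $\alpha_1=0$ and a type drawn once.

- With probability $1-\eta$ it is *good*. Then $b_1=1$, and no report shows a hazard.
- With probability $\eta$ it is *bad*. Then $b_1(t)=\Lambda+\frac{1-\eta}{\eta}(1-h)^{-p'\min(t,T)}$, and each report shows a hazard independently with probability $h$.

**The planner.** Let $\sigma$ use path 1 until it receives a hazard report, and path 0 afterwards. In slot $t$ it uses a bad path 1 with probability $\eta(1-ph)^t$. The series $\sum_t(1-ph)^t(1-h)^{-p't}$ converges, so
$$(1-\rho)B(\sigma)\le1+\Lambda\eta+o(1),\qquad(1-\rho)Q(\sigma)\le3\Lambda\eta .$$

**Obedient mechanisms.** Fix the random seed of a mechanism, and consider its run when no report shows a hazard. Let $u_t$ indicate the use of path 1 on this run. Put $v_t=1-u_t$ and $k_t=\sum_{s<t}u_s$, and let $\Lambda z_t$ be the load of path 0. Thus $z_0=0$ and $z_{t+1}=z_t+\eta(v_t-z_t)$.

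If path 1 is bad, then $\ell_1\ge\ell_0$ always, and the mechanism is still on this run in slot $t$ with probability $(1-h)^{k_t}$. Averaging over seeds,
$$\frac{R_{10}}{1-\eta}\ge\mathbb E\sum_{t<T}\rho^tu_tg_t-o(1),\qquad g_t=1-\Lambda z_t+(1-h)^{k_t-p't}. \tag{7}$$

We bound the partial sums of $u_tg_t$. For $\tau\ge1$, let $a=1-k_\tau/\tau$, so that $\sum_{t<\tau}(v_t-a)=0$. The recursion gives
$$(z_{t+1}-a)^2-(z_t-a)^2\le2\eta(z_t-a)(v_t-a)+\eta^2 .$$
Summing yields $\sum_{t<\tau}z_t(v_t-a)\ge-\frac1{2\eta}-\frac{\eta\tau}2$. Also $\sum_{t<\tau}z_t\le\sum_{t<\tau}v_t=a\tau$, because $z_\tau\ge0$. Since $u_t=(1-a)-(v_t-a)$,
$$\sum_{t<\tau}u_tz_t\le ak_\tau+\frac1{2\eta}+\frac{\eta\tau}2. \tag{8}$$

Define $c>0$ by $(1-h)^{-c}=\Lambda$. Given $m\ge1$, let $\tau<m$ be the last slot with $k_\tau\ge p'\tau-c$. Slot 0 always qualifies. For $\tau<t<m$ we have $g_t\ge1$, so
$$\sum_{t<m}u_tg_t\ge k_m-\Lambda-\Lambda\sum_{t<\tau}u_tz_t .$$
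If $\tau\ge1$, its definition gives $ak_\tau\le(1-p')k_\tau+c$ and $\tau\le(k_\tau+c)/p'$. By (8), in all cases,
$$\sum_{t<m}u_t(g_t-c_1)\ge-c_2,$$
where $c_2$ does not depend on $m$, $\rho$ or the seed.

A discounted sum over $t<T$ is a convex combination of partial sums. Hence (7) and $R_{10}\le0$ imply
$$U:=\mathbb E\sum_{t\ge0}\rho^tu_t\le c_2/c_1+o(1).$$
Finally, $v_tz_t\ge1-u_t-(1-z_t)$, and the recursion gives $\mathbb E\sum_t\rho^t(1-z_t)\le1/\eta+U$. Counting only the cost of path 0 when path 1 is good,
$$C\ge(1-\eta)\Lambda\Big(\frac1{1-\rho}-\frac1\eta-2U\Big).$$
Choose $\eta$ small and then $\rho$ close to one. ∎

## Appendix B: Proof of Proposition 1

Take $\lambda=1$, and let all coefficients be zero unless stated otherwise.

1. Path 1 has $b_1=0$ and $\alpha_1(1)=K$. Path 0 has $b_0(t)=2\Delta$, except that $b_0(2)=(K+2)\Delta$. Path 0 is always strictly slower, so an obedient mechanism never uses it and pays at least $\rho^2K\Delta$. A planner who sends only the first user to path 0 pays at most $3\Delta/(1-\rho)$. Let $K\to\infty$.

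2. Let $\Delta<1$. Path 0 has delay 2. The delays of paths 1 and 2 are $(0,1)$ or $(1,0)$ with equal probability, drawn once. Only reports from path 0 are informative, and they reveal the draw. An obedient mechanism never uses path 0 and pays at least $1/2$ per user. After one received report, the planner pays at most $2\Delta$ per user. Let $\rho\to1$ and $\Delta\to0$.

3. Let $\Delta<1$. Path 0 has delay 1. Path 1 has a fixed delay, revealed by its reports, which is $2/\eta$ with probability $\eta$ and zero otherwise. In the first slot in which path 1 is recommended with positive probability, its expected latency is $2+\Delta>1+2\Delta$. So it is never recommended. The planner pays at most $\eta+2\Delta+o(1)$ per user as $\rho\to1$. Let $\eta,\Delta\to0$. ∎

## Appendix C: Proof of Lemma 1

We drop the index $i$ and fix a horizon $T$. Put $\beta(t)=\min\{\alpha(t),1\}$. Let $\omega_t=1-\rho\beta(t)^2$ for $t<T$, and $\omega_T=1$. Define
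$$\|V\|^2=\mathbb E\sum_{t\le T}\rho^t\omega_tV(t)^2 .$$

**Norm bounds.** Since $\beta^2=\alpha^2-(\alpha^2-1)^+$, telescoping gives, for $s<T$,
$$\sum_{t=s+1}^T\rho^t\omega_tG(s,t)^2=\rho^{s+1}\Big(1+\sum_{s<t<T}\rho^{t-s}(\alpha(t)^2-1)^+G(s,t)^2\Big). \tag{9}$$
By (3) and the definition of a stream, the conditional expectation of (9), given the conditions and the streams up to slot $s$, is at most $\rho^{s+1}J_0$.

Keeping only the term $t=T$ gives $\mathbb E\,G(s,T)\le\sqrt{J_0}\,\rho^{(s-T)/2}$. Hence $\sum_{s<t}\rho^t\,\mathbb E\,G(s,t)<\infty$, which proves finiteness.

By (1), $X^u(t)^2=\sum_{s<t}I(s)G(s,t)^2$, where $I=u\,(2\alpha\Delta X^u+\Delta^2)$. Therefore
$$\|X^u\|^2\le J_0\,\mathbb E\sum_{s<T}\rho^{s+1}I(s)\le2J\Delta\,Q(u). \tag{10}$$

Let $Y=X^w$ and $Z=Y+\Delta w$, so that $Z^2=Y^2+w(2\Delta Y+\Delta^2)$. Apply the first inequality of (10) to $Y$. In the resulting bound on $\|Z\|^2$, the coefficient of $2\Delta wY$ in a slot $t<T$ is
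$$J_0\rho\alpha+\omega_t\le J_0\big(1+\rho(\alpha-\beta^2)\big)\le\tfrac54J .$$
The coefficient of $\Delta^2w$ is at most $2J$. In slot $T$ both coefficients equal one. Thus
$$\|Z\|^2\le\tfrac52J\Delta\,Q(w). \tag{11}$$

**A product inequality.** Suppose $V\ge0$ satisfies
$$\mathbb E[V(t+1)Y(t+1)]\ge\mathbb E[\alpha(t)V(t)Y(t+1)]\quad\text{for all }t. \tag{12}$$
Since $Y(t+1)\ge\beta(t)Z(t)$, the right side is at least $\mathbb E[\beta(t)^2V(t)Z(t)]$. Summing the identity $\Delta wV=VZ-VY$ then gives
$$\Delta\,\mathbb E\sum_{t\le T}\rho^tw(t)V(t)\le\mathbb E\sum_{t\le T}\rho^t\omega_tV(t)Z(t)\le\|V\|\,\|Z\|. \tag{13}$$

**Proof of (5).** The process $V=X^u$ satisfies (12). Combining (10), (11) and (13), and letting $T\to\infty$, gives
$$\langle wX^u\rangle\le\sqrt5\,J\sqrt{Q(u)Q(w)} .$$
The arithmetic–geometric mean inequality gives (5).

**Proof of (6).** Let $V=|X^v-aX^w|$ and $d=\Delta\langle w\rangle$. Conditionally on the entire process of conditions, the variables $v(s)-aw(s)$ are martingale differences with conditional variance $a(1-a)w(s)$. By orthogonality and (9),
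$$\|V\|^2\le J\,a(1-a)\Delta d .$$
The value $Y(t+1)$ does not depend on the coin of slot $t$, so Jensen's inequality gives (12). By (11) and (13),
$$\langle wV\rangle\le J\sqrt{\tfrac52a(1-a)\,d\,Q(w)}\le\eta aQ(w)+\frac{5(1-a)J^2}{8\eta}\,d .$$
Substituting into $aQ(w)\le\langle wX^v\rangle+\langle wV\rangle+ad$ proves (6). ∎

## Appendix D: Proof of Lemma 2

Write $B_i^\sigma=\langle w_ib_i\rangle$ and $Q_i^\sigma=Q_i(w_i)$ for the costs of $\sigma$ when it is run by the planner. Put
$$\epsilon=1-p,\qquad\theta=(1-\kappa/2)\epsilon,\qquad\delta=\tfrac34\kappa\theta,$$
$$A_i=B_i^\sigma+\Big(1+\frac{5J^2}{4\delta}\Big)Q_i^\sigma,\qquad E_i=\frac{5pJ^2}{4\kappa}\,Q_i^\sigma .$$

In an SR mechanism, $w_k$ denotes the stream of class $k$. The *internal run* consists of the arrivals, classes and reporter marks. Independence of the paths gives two facts.

- **(F1)** If $i$ is open, the joint law of the internal run and the conditions of path $i$ is the same as under the planner. The law of the internal run alone is the same in every configuration.
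- **(F2)** The joint law of the internal run and the real conditions of path $j$ depends on the configuration only through whether $j$ is open.

For a given configuration, let $L_{kj}=\langle w_k\ell_j\rangle$. Let $x_{kj}$ be the probability that a user of class $k$ is sent to $j$. His mark and his redirection are independent of the current latencies, so
$$C=\sum_{k,j}x_{kj}L_{kj},\qquad R_{ij}=\sum_kx_{ki}(L_{ki}-L_{kj}). \tag{14}$$
By (1), $L_{kj}$ is an affine function, with nonnegative coefficients, of the probabilities with which the reporters and non-reporters of each class are sent to $j$. By (F2), these coefficients depend only on whether $j$ is open.

### A. The Random Walk

Let $\mu_i=\sum_{j\ne i}\mu_{ij}$ and $m_{ij}=\mu_{ij}/\mu_i$, with $m_{ii}=0$. If $\mu_i=0$, let $m_{i\cdot}$ be any distribution on the other paths.

Call path $i$ *free* if $p(1+\mu_i)\le1/\epsilon$, and *contested* otherwise. Free paths are always open. Since $p\epsilon\le\frac14$, a contested path has $\mu_i>3$ and $\tau_i:=p(1+\mu_i)-1>0$. Given a set $S$ of contested paths to close, define the following parameters.

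| Path $i$ | $s_i$ | $r_i$ |
|---|---|---|
| free | $\max\{p,\,1/(1+\mu_i)\}$ | $\mu_i$ |
| contested and open | $p$ | $\mu_i+\delta\tau_i$ |
| contested and closed | $0$ | $\mu_i-\kappa$ |

The recommendation for a user of class $k$ is generated by a walk. It *stays* at $k$ with probability $s_k$. If $k$ is open, this choice is coupled with the mark so that every reporter stays, which is possible because $s_k\ge p$. Otherwise the walk moves to a path drawn from $m_{k\cdot}$. Whenever it moves to a path $j$, it stops there with probability $1/(1+r_j)$, and otherwise moves on according to $m_{j\cdot}$. A user whose walk stops after at least one move is a *visitor*, even if it has returned to $k$. This defines a configuration for each $S$.

Let $z_{ki}$ be the probability that a user of class $k$ becomes a visitor of $i$. Let $f_{ki}$ be the expected number of moves out of $i$ in his walk. Then
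$$x_{ki}=s_i\mathbf 1_{k=i}+z_{ki},\qquad f_{ki}=(1-s_i)\mathbf 1_{k=i}+r_iz_{ki}.$$
Put $\widetilde L_{ki}=\sum_jm_{ij}L_{kj}$. Telescoping along the walk gives
$$\sum_jx_{kj}L_{kj}=L_{kk}-\sum_if_{ki}(L_{ki}-\widetilde L_{ki}). \tag{15}$$
Define
$$H_i=L_{ii},\qquad\widetilde H_i=\widetilde L_{ii},\qquad V_i=\sum_kz_{ki}L_{ki},\qquad\widetilde V_i=\sum_kz_{ki}\widetilde L_{ki}.$$
Thus $H_i$ is the latency of path $i$ in the slots of class $i$, and $V_i$ is the cost paid by its visitors. A tilde replaces path $i$ by its alternatives.

By (14), $\sum_j\mu_{ij}R_{ij}=\mu_i\sum_kx_{ki}(L_{ki}-\widetilde L_{ki})$. Adding (15) and using $C\ge\sum_iV_i$, we obtain
$$(1-\kappa)C+\sum_{i\ne j}\mu_{ij}R_{ij}\le\sum_iF_i, \tag{16}$$
where
$$F_i=H_i-\kappa V_i+\big((1+\mu_i)s_i-1\big)(H_i-\widetilde H_i)+(\mu_i-r_i)(V_i-\widetilde V_i).$$

### B. Open Paths

Let $i$ be open, and let $u$ be its stream of visitors. The users who stay at $i$ form a subset of $w_i$. By (F1),
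$$H_i\le B_i^\sigma+Q_i^\sigma+\langle w_iX_i^u\rangle .$$
Since $Q_i(u)\le V_i$, inequality (5) gives
$$H_i-\delta V_i\le A_i. \tag{17}$$

If $i$ is free, then $1\le(1+\mu_i)s_i\le1/\epsilon$. As $\delta\le\kappa\epsilon$,
$$F_i\le H_i/\epsilon-\kappa V_i\le A_i/\epsilon. \tag{18}$$

For a contested path $i$, let $W_i$ be the value of $\widetilde H_i-\delta\widetilde V_i$ in the configuration for $S\setminus\{i\}$. It depends only on which *other* paths are closed. If $i$ is open, then (17) gives
$$F_i=H_i-\kappa V_i+\tau_i\big(H_i-\delta V_i-W_i\big)\le A_i+\tau_i(A_i-W_i). \tag{19}$$

### C. Closed Paths

If $i$ is closed, its own latency cancels and $F_i=\widetilde H_i-\kappa\widetilde V_i$. We claim that
$$F_i\le(W_i+E_i)/\theta. \tag{20}$$
Use superscripts $c$ and $o$ for the configurations for $S$ and $S\setminus\{i\}$. Since $\tau_i\le p\mu_i$, $\delta p\le\frac3{32}$ and $\mu_i>3$,
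$$1\le\frac{r_i^o}{r_i^c}\le\frac65\cdot\frac{35}{32}\le\frac43 .$$

Let $\gamma_j$ be the probability that a walk leaving $i$ stops at $j\ne i$ before it returns to $i$, and let $\gamma=\sum_{j\ne i}\gamma_j$. These numbers are the same in both configurations. A walk that has just moved to $i$ eventually stops at $i$, or at $j\ne i$, with respective probabilities
$$\frac1{1+r_i\gamma}\qquad\text{and}\qquad\frac{r_i\gamma_j}{1+r_i\gamma}.$$

Now consider any user other than a reporter of class $i$. His walk has the same law in both configurations until its first move to $i$. Opening $i$ therefore multiplies his probability of ending at each $j\ne i$ by a factor in $[1,\frac43]$, and does not increase his probability of becoming a visitor of $i$. When $i$ is open, the reporters of class $i$ neither reach $j$ nor become visitors. By (F2), it follows that $L_{kj}^o\le\frac43L_{kj}^c$ and $z_{ki}^o\le z_{ki}^c$ for all $k$ and all $j\ne i$. Hence
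$$\widetilde V_i^o\le\tfrac43\widetilde V_i^c. \tag{21}$$

Next fix $j\ne i$. Let $g$ be the probability that a user of class $i$ is sent to $j$ when $i$ is closed. Let $v$ be the stream of non-reporters of class $i$, and put $d=\Delta\langle w_i\rangle\le Q_i^\sigma$. Let $O\ge0$ be the part of $L_{ij}^c$ due to the hazard delay and to the load of the other classes. The preceding paragraph gives
$$L_{ij}^c=O+(1-g)d+g\,Q_j(w_i),\qquad L_{ij}^o\ge O+d+g\,\langle w_iX_j^v\rangle .$$
Inequality (6), with $a=\epsilon$ and $\eta=\kappa/2$, gives $\theta\,Q_j(w_i)\le\langle w_iX_j^v\rangle+d+E_i$. Therefore $\theta L_{ij}^c\le L_{ij}^o+E_i$. Averaging with the weights $m_{ij}$,
$$\theta\widetilde H_i^c\le\widetilde H_i^o+E_i. \tag{22}$$
Since $\delta=\frac34\kappa\theta$, (21) and (22) prove (20).

### D. Choosing the Closed Set

Consider the finite game whose players are the contested paths. Player $i$ pays $A_i$ if it is open and $W_i$ if it is closed. Draw $S$ from a mixed Nash equilibrium. No player gains by always closing or by always opening, so
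$$\mathbb E\big[\mathbf 1_{i\notin S}(A_i-W_i)\big]\le0,\qquad\mathbb E\big[\mathbf 1_{i\in S}(W_i-A_i)\big]\le0. \tag{23}$$
By (19), (20) and (23), $\mathbb EF_i\le(A_i+E_i)/\theta$ for every contested path. By (18), the same holds for every free path. Thus
$$\sum_i\mathbb EF_i\le\frac1\theta\Big[B(\sigma)+\Big(1+\frac{5J^2}{3\kappa\theta}+\frac{5pJ^2}{4\kappa}\Big)Q(\sigma)\Big].$$
Because $\theta\ge\frac34\epsilon$ and $\kappa\le\frac12$, the coefficient in round brackets is at most
$$\frac{J^2}{\kappa\epsilon}\Big(\frac\epsilon2+\frac{20}9+\frac54\epsilon(1-\epsilon)\Big)\le\frac{3J^2}{\kappa\epsilon}.$$
Hence $\sum_i\mathbb EF_i\le(1-\kappa)\Gamma$, and (16) completes the proof. ∎

## Appendix E: Proof of Theorem 2

For each of the finitely many sets $S$, the vector $(C,(R_{ij})_{i\ne j})$ is a polynomial function of $\chi$, by (14). The convex hull $\mathcal K$ of all these vectors is therefore compact. It is the set of vectors attained by SR mechanisms.

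Suppose $\mathcal K$ does not meet the closed convex set $\{C\le\Gamma,\ R_{ij}\le0\text{ for all }i\ne j\}$. Strict separation gives weights $\nu_0,\nu_{ij}\ge0$ such that
$$\nu_0(C-\Gamma)+\sum_{i\ne j}\nu_{ij}R_{ij}>0\quad\text{on }\mathcal K .$$
By compactness we may increase $\nu_0$ slightly and assume $\nu_0>0$. This contradicts Lemma 2 with $\mu_{ij}=(1-\kappa)\nu_{ij}/\nu_0$.

So some SR mechanism is obedient and has cost at most $\Gamma$. By Carathéodory's theorem, $n(n-1)+2\le n^2$ configurations suffice. For $\kappa=\frac12$, (4) is at most $16J^2(B(\sigma)+Q(\sigma))/(1-p)^2$. Taking the infimum over $\sigma$ finishes the proof. ∎

## Appendix F: Proofs of Corollaries 1 and 2

**Corollary 1.** Given a $1$-policy $\sigma$, define a $\frac12$-policy $\sigma'$ that runs $\sigma$ on a slower clock. Whenever a report is lost, it stops the clock and sends users to the same path until a report arrives. It then passes that report to $\sigma$. By time invariance, the run of $\sigma$ has its original joint law with the types.

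Each user of $\sigma$ becomes a batch of users. The batch sizes $K$ are i.i.d. geometric with mean two, and are independent of the run and the types. Every user in a batch travels no earlier than the original user, and gaps between different batches are no shorter than the original gaps.

Hazard costs therefore grow by a factor of at most $\mathbb EK=2$. Delays between different batches grow by a factor of at most $(\mathbb EK)^2=4$. Own loads and delays within a batch total at most $\Delta\,\mathbb E[K(K+1)/2]=4\Delta$, compared with $\Delta$ originally. Hence $C_{1/2}^*\le4C_1^*$. Apply Theorem 2 with $J=1$. ∎

**Corollary 2.** Let $\sigma$ be a $1$-policy for arrival probability $\lambda/2$. Define a $\frac12$-policy $\sigma'$ for arrival probability $\lambda$ as follows. It sends each user where $\sigma$ would send a user arriving in that slot. If the report is received, it tells $\sigma$ about the user and the report. Otherwise it tells $\sigma$ that the slot was empty. Then $\sigma$ has its original law, and $B(\sigma')=2B(\sigma)$.

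On path $i$, let $w$ be the stream of $\sigma'$ and $v$ the stream of $\sigma$. Then $\langle wX_i^v\rangle+\Delta\langle w\rangle=2Q_i(v)$. Inequality (6), with $a=\eta=\frac12$, gives
$$\tfrac14Q_i(w)\le\tfrac98J^2\big(\langle wX_i^v\rangle+\Delta\langle w\rangle\big)=\tfrac94J^2Q_i(v).$$
Thus $C_{1/2}^*(\lambda)\le9J^2C_1^*(\lambda/2)$. Apply Theorem 2. ∎

## Appendix G: Proof of Proposition 2

We use the multiplicative-weights guarantee [17]: with $m$ actions and payoffs of absolute value at most $D$, the average regret after $T$ rounds is $O(D\sqrt{(\log m)/T})$.

First fix positive weights $\nu_0,\nu_{ij}$ summing to one, and put $\mu_{ij}=(1-\kappa)\nu_{ij}/\nu_0$. For any $S$, the stopping probabilities of the walk solve a linear system. The table then gives $C$, every $R_{ij}$ and every $W_i$. Also $A_i\le M$ and $|W_i|\le M$.

Appendix D uses the equilibrium only through (23). The two expectations there are the regrets of player $i$ against its two fixed actions. Let all players run multiplicative weights and sample their actions. By Azuma's inequality, after $\operatorname{poly}(n,M/\xi')$ rounds the empirical distribution of $S$ satisfies (23) up to $\xi'$, with a failure probability that can be made inverse-polynomially small. By (16), (18), (19) and (20), and since $\tau_i\le\mu_i$, this lottery has
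$$\nu_0(C-\Gamma)+\sum_{i\ne j}\nu_{ij}R_{ij}\le\frac{\nu_0\xi'}{1-\kappa}\sum_i\Big(\mu_i+\frac1\theta\Big)\le\xi'\Big(1+\frac{2n}\theta\Big).$$
Choose $\xi'$ so that the right side is $\xi/2$.

Now run multiplicative weights over the constraints $C-\Gamma$ and $R_{ij}$, whose absolute values are at most $nM$. Answer each weight vector with the lottery just constructed. After $O(n^2M^2\log n/\xi^2)$ rounds, the average of the answers satisfies every constraint up to $\xi$. A union bound over the rounds gives the success probability. ∎
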